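# The Exact Worst-Case Complexity of a Corrector-Predictor Arc-search Algorithm for $P_*(\kappa)$-LCP with Large Handicap

Claude

*Autonomous unpublished manuscript*

Kheirfam and Chitsaz proved an $O((1+\kappa)\sqrt nL)$ iteration bound for a corrector-predictor algorithm that solves $P_*(\kappa)$-linear complementarity problems by moving along ellipses in the wide neighborhood of Ai and Zhang. We determine how far this bound can be improved when the neighborhood parameters are fixed. For all sufficiently large $\kappa$, all $L\ge1$ and all $n\ge\kappa L^3$, we construct a problem on which the algorithm needs $\Omega(\kappa^{3/4}\sqrt nL)$ iterations to divide the duality gap by $\exp(L)$. Conversely, $O((1+\kappa)^{3/4}\sqrt nL)$ iterations always suffice if the corrector step minimizes the proximity measure and the predictor step minimizes the gap. Finally, we show that no other choice of step lengths lowers the exponent $3/4$, even in dimension $O(\log\kappa)$, as long as each arc stays in the neighborhood and does not exceed its initial gap.

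***Keywords**: Linear complementarity problem, Interior point method, Arc search, Handicap, Lower bound.*

## 1. Introduction

Kojima et al. [7] showed that interior point methods (IPMs) solve a linear complementarity problem (LCP) with a $P_*(\kappa)$-matrix in time polynomial in the input size and in $\kappa$. The dependence on $\kappa$ matters, because the smallest possible $\kappa$, called the handicap, can be exponential in the input size [6]. Miao [9] obtained the bound $O((1+\kappa)\sqrt nL)$ for a predictor-corrector algorithm in a small neighborhood of the central path. Potra [11] reached the same bound in the wide neighborhood of Ai and Zhang [1].

Yang [13] replaced the straight search lines of IPMs by ellipses, and Yang et al. [14] combined these ellipses with the Ai-Zhang neighborhood for linear optimization. Kheirfam and Chitsaz [5] built on this work to design a corrector-predictor algorithm for $P_*(\kappa)$-LCP. Their bound is again $O((1+\kappa)\sqrt nL)$. Recently, Ma et al. [8] showed that a linear dependence on $\kappa$ is not necessary: ordinary Newton steps give $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}L)$.

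Lower bounds for IPMs have been studied mainly in linear optimization. Todd and Ye [12] proved that certain long-step methods can need $\Omega(n^{1/3})$ iterations. Deza et al. [3] and Allamigeon et al. [2] constructed central paths with many turns. These results concern $\kappa=0$ and say nothing about the handicap.

Motivated by [5] and [8], we determine the dependence of the arc-search algorithm on $\kappa$. The neighborhood parameters are fixed throughout, and $L=\log(\mu_0/\varepsilon)$.

- With the step rules of Section 3, which do not use $\kappa$, the algorithm takes $O((1+\kappa)^{3/4}\sqrt nL)$ iterations (Theorem 1). This is smaller than the bound of [8] when $1\ll\kappa\ll n^{5/2}$.
- For large $\kappa$, $L\ge1$ and $n\ge\kappa L^3$, this bound is attained up to a constant factor, simultaneously in $\kappa$, $n$ and $L$ (Theorem 2). This is our main result. The lower bound also holds for the step rules of [5].
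- For large $\kappa$, there is a problem of dimension $O(\log\kappa)$ on which halving the gap takes $\kappa^{3/4}/(\log\kappa)^{O(1)}$ steps. This holds for all step lengths such that each arc stays in the neighborhood and does not exceed its initial gap (Theorem 3). On this problem, arc search is polynomially slower than the method of [8].

Counting turns does not give these lower bounds. The central path in Theorem 2 has only about $\sqrt{\kappa n}\,L$ turns, and we prove that the algorithm spends about $\kappa^{1/4}$ iterations in front of each one. Our examples are triangular, so they can be solved by substitution or rescaled to monotone problems [4]. The lower bounds therefore concern the method and not the difficulty of the problems.

Section 2 fixes the notation and Section 3 describes the algorithm. The upper bound is proved in Section 4, and the two lower bounds in Sections 5 and 6. We conclude in Section 7.

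## 2. Preliminaries

The LCP asks for $x,s\ge0$ with $s=Mx+q$ and $x^Ts=0$. The matrix $M\in R^{n\times n}$ is $P_*(\kappa)$ if

$$u^Tv+4\kappa\sum_i(u_iv_i)^+\ge0\qquad\text{whenever } v=Mu. \tag{1}$$

Operations on vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. At a strictly feasible point we write

$$w=xs,\qquad \mu=e^Tw/n,\qquad \omega=w/\mu,\qquad p=x+s .$$

Fix $0<\alpha<1$ and $0<\tau\le\frac14$, and put $\gamma=(1-\alpha)\tau$. The Ai-Zhang neighborhood $\mathcal N$ consists of the strictly feasible points with

$$\Phi:=\|(\tau e-\omega)^+\|/\tau\le\alpha .$$

In $\mathcal N$ we have $\omega\ge\gamma e$. If $\omega_j\ge\tau$ for all $j\ne i$, then $\Phi\le\alpha$ is equivalent to $\omega_i\ge\gamma$.

For every $a\in R^n$, the Newton system

$$v=Mu,\qquad su+xv=a \tag{2}$$

has a unique solution [7]. With $\delta=v-u$, its second equation gives

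$$u=\frac{a-x\delta}{p},\qquad v=\frac{a+s\delta}{p},\qquad \max\Big\{\frac{|u|}{x},\frac{|v|}{s}\Big\}\le\frac{|\delta|}{p}+\frac{|a|}{w}. \tag{3}$$

## 3. Arc-search Corrector-Predictor Algorithm

The right-hand sides used in [5] are

$$a=\tau\mu e-w+(\sqrt n-1)(\tau\mu e-w)^+\ \ \text{(corrector)},\qquad a=-w\ \ \text{(predictor)}.$$

In $\mathcal N$, the corrector right-hand side satisfies

$$\mu/2\le -e^Ta/n\le(1-\tau)\mu . \tag{4}$$

Let $(u,v)$ solve (2), and let $(u',v')$ solve (2) with right-hand side $a'=-2uv$. Put $\delta'=v'-u'$. With $t=\sin\theta$ and $g=1-\cos\theta\le t^2$, where $0\le\theta\le\pi/2$, the search arc is

$$x(t)=x+tu+gu',\qquad s(t)=s+tv+gv'.$$

Since $t^2=2g-g^2$, we have

$$w(t)=w+ta+d(t),\qquad d(t)=-g^2uv+tg(uv'+vu')+g^2u'v'. \tag{5}$$

We call a step $\hat t$ *admissible* if $(x(t),s(t))\in\mathcal N$ and $\mu(t)\le\mu$ for all $t\in[0,\hat t]$. The admissible steps form a closed interval, unless the arc runs into a solution of the LCP, in which case we stop.

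> **Algorithm 1**
>
> **Input:** $\varepsilon>0$ and a point of $\mathcal N$ with gap $\mu_0$.
>
> **while** $\mu>\varepsilon$ **do**
>
> (corrector step) On the corrector arc, take an admissible step that minimizes $\Phi$.
>
> (predictor step) On the predictor arc, take an admissible step that minimizes $\mu$.
>
> **end while**

These step rules differ slightly from those of [5]. There, the corrector aims at a smaller radius $\bar\alpha$, to which the analysis gives a value depending on $\kappa$, and the predictor takes the longest admissible step. Minimizing $\Phi$, a usual device in corrector-predictor methods, avoids the choice of $\bar\alpha$. We minimize $\mu$ because the gap need not be monotone along an ellipse. These choices matter only for the upper bound.

Both lower bounds use the following description of the error $d(t)$.

**Lemma 1.** Fix a coordinate and omit its index. Put $\chi=(s-x)/p$ and $\xi=t\delta/p$. Suppose that, for some $\epsilon\le1$,

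$$t|a|/w\le\epsilon|\xi|,\qquad t^2|\delta'|/p\le\epsilon\xi^2,\qquad t\le\epsilon\min\{1,|\xi|\}.$$

Then, with an absolute implied constant,

$$d(t)/w=\chi\xi^3+\tfrac14(1-\chi^2)\xi^4+O\big(\epsilon(|\xi|^3+\xi^4)\big).$$

**Proof.** By (3), $tu/x=-\xi(1+O(\epsilon))$ and $tv/s=\xi(1+O(\epsilon))$. Hence $t^2a'=2w\xi^2(1+O(\epsilon))$. Applying (3) to $(u',v')$ gives

$$t^2u'/x=(1+\chi)\xi^2+O(\epsilon\xi^2),\qquad t^2v'/s=(1-\chi)\xi^2+O(\epsilon\xi^2).$$

Substitute these expressions and $g=\frac12t^2(1+O(t^2))$ into (5). □

## 4. The Upper Bound

Let $M$ be $P_*(\kappa)$ and put $K=\sqrt{1+4\kappa}$. Scale (2) by setting $\tilde u=u\sqrt{s/x}$, $\tilde v=v\sqrt{x/s}$ and $\tilde a=a/\sqrt w$, so that $\tilde u+\tilde v=\tilde a$. Let $Q$ be the linear map $\tilde a\mapsto\tilde u-\tilde v$. Since $4uv=\tilde a^2-(Q\tilde a)^2$, condition (1) says that

$$\sum_j\big((Qb)_j^2-b_j^2\big)\le4\kappa\sum_j\big(b_j^2-(Qb)_j^2\big)^+\qquad\text{for all } b\in R^n. \tag{6}$$

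The analysis in [5] bounds the second direction by a multiple of $K^3$. The next lemma reduces this to $K^2$ with no loss in the dimension. The first paragraph of its proof is a form of the operator norm bound in [8, Theorem 1.1].

**Lemma 2.** Let $f=Q\tilde a$. Then $\|f\|\le2K\|\tilde a\|$, and every vector $b$ with $|b|\le f^2$ satisfies $\|Qb\|\le12K^2\|\tilde a\|^2$.

**Proof.** Let $\Delta$ be diagonal with entries in $[-\frac12,\frac12]$, and suppose that $\bar f=Q\bar b$ with $\bar b=\tilde a+\Delta\bar f$. Componentwise,

$$\bar b^2-\bar f^2\le\tfrac43\tilde a^2,\qquad \bar f^2-\bar b^2\ge\tfrac12\bar f^2-2\tilde a^2 .$$

So (6) gives $\|\bar f\|\le2K\|\tilde a\|$. Taking $\tilde a=0$ shows that $I-Q\Delta$ is invertible, and taking $\Delta=0$ proves the first claim.

Now normalize $2K\|\tilde a\|=1$. For each $\Delta$, the vector $\bar f=(I-Q\Delta)^{-1}f$ has norm at most 1, and $h^Tf=(h-\Delta Q^Th)^T\bar f$. Choosing the best $\Delta$ for a given $h$, we obtain

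$$|h^Tf|\le\big\|\big(|h|-\tfrac12|Q^Th|\big)^+\big\|\qquad\text{for all }h\in R^n. \tag{7}$$

Let $z$ be a unit vector and $k=Q^Tz$. It suffices to prove that $S:=\sum_j|k_j|f_j^2\le3$.

First take $h=\pm z+\frac12|k_j|e_j$, where $e_j$ is the $j$th unit vector and the sign is chosen so that $|(Q^Th)_j|\ge|k_j|$. The right side of (7) is then at most $\|z\|=1$. Since $|z^Tf|\le1$, we get $|k_jf_j|\le4$.

Next take $h=\lambda z+|k|f$ with $\lambda\in R$. Then (7) yields

$$\lambda z^Tf+S\le|\lambda|+\|\phi(\lambda)\|,\qquad \phi(\lambda)=\big(|kf|-\tfrac12|\lambda k+Q^T(|k|f)|\big)^+ .$$

Each $\phi_j$ is zero or a tent function, and

$$\int_R\phi_j(\lambda)^2\,d\lambda=\tfrac43k_j^2|f_j|^3\le\tfrac{16}3|k_j|f_j^2 .$$

Averaging over $\lambda\in[-2,2]$ and using the Cauchy-Schwarz inequality gives $S\le1+\sqrt{4S/3}$. Hence $S\le3$. □

**Lemma 3.** There is $C_0=C_0(\alpha,\tau)$ such that both arcs from a point of $\mathcal N$ satisfy $\|d(t)\|\le C_0(tK\sqrt n)^3\mu$ whenever $tK\sqrt n\le1$.

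**Proof.** For both right-hand sides, $\|\tilde a\|^2\le(1+\alpha^2\tau^2/\gamma)n\mu$. By Lemma 2, $\|\tilde u\|$ and $\|\tilde v\|$ are at most $2K\|\tilde a\|$. The second system has the scaled right-hand side $\tilde a'=(f^2-\tilde a^2)/(2\sqrt w)$. Lemma 2 and $w\ge\gamma\mu e$ give

$$\|\tilde a'\|\le\frac{5K^2\|\tilde a\|^2}{2\sqrt{\gamma\mu}},\qquad \|Q\tilde a'\|\le\frac{(12K^2+2K)\|\tilde a\|^2}{2\sqrt{\gamma\mu}} .$$

Thus $\|\tilde u'\|$ and $\|\tilde v'\|$ are at most $5K^2\|\tilde a\|^2/\sqrt{\gamma\mu}$. The products in (5) are unchanged by the scaling, and the claim follows. □

**Theorem 1.** On every $P_*(\kappa)$-LCP, Algorithm 1 satisfies

$$\mu_{k+1}\le\Big(1-\frac{c}{(1+\kappa)^{3/4}\sqrt n}\Big)\mu_k$$

with $c=c(\alpha,\tau)>0$. Hence it stops after $O((1+\kappa)^{3/4}\sqrt nL)$ iterations.

**Proof.** Put

$$\epsilon=\alpha\tau^2/12,\qquad \sigma=\min\{\tfrac12,\sqrt{\epsilon/C_0}\}K^{-3/2},\qquad t_*=\sigma/\sqrt n .$$

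Let $t\le t_*$ and $h=\sqrt n\,t$. Lemma 3 gives $\|d(t)\|\le\epsilon h\mu$, and so $|e^Td(t)|/n\le\epsilon t\mu$.

On the corrector arc, (4) gives $(1-(1-\tau+\epsilon)h)\mu\le\mu(t)\le\mu$. Also $(\tau\mu e-w-ta)^+=(1-h)(\tau\mu e-w)^+$. Therefore

$$\Phi(t)\le\frac{(1-h)\alpha+\epsilon h/\tau}{1-(1-\tau+\epsilon)h}\le\alpha\Big(1-\frac{\tau h}2\Big).$$

In particular $w(t)>0$, so $x(t),s(t)>0$ by continuity. Thus $t_*$ is admissible, and the corrector ends with $\Phi\le\alpha(1-\tau\sigma/2)$.

On the predictor arc from this point, $|\mu(t)-(1-t)\mu|\le\epsilon t\mu$. Since $3\epsilon\le(1-t)\alpha\tau^2/2$,

$$\|(\tau\mu(t)e-w(t))^+\|\le(1-t)\Big(1-\frac{\tau\sigma}2\Big)\alpha\tau\mu+2\epsilon\sigma\mu\le\alpha\tau\mu(t).$$

So $t_*$ is admissible again, and $\mu(t_*)\le(1-t_*/2)\mu$. □

## 5. A Matching Lower Bound

Both of our examples have coordinates $1,\dots,m$, called *nodes*, and $n-m$ further coordinates, called *drivers*. Each driver has the equation $s_i=x_i$. The nodes depend on the drivers only through

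$$\lambda=\frac V{n-m}\sum_{i>m}x_i ,$$

where $V$ is a large parameter. Let $\bar u$ be the mean of $u$ over the drivers. Since $\sum_{i>m}u_iv_i\ge(n-m)\bar u^2$, condition (1) holds if

$$\sum_{i\le m}u_iv_i\ge-4\kappa(n-m)\bar u^2\qquad\text{whenever } v=Mu. \tag{8}$$

After reordering, $M$ will be unit lower triangular. We start at the central point with $w=e$. By symmetry, the drivers always share a value $y$, so $\lambda=Vy$, and initially $y=1$. Write their common right-hand side as $-2\rho y^2$. Their directions are then $u_i=v_i=-\rho y$ and $u_i'=v_i'=-\rho^2y$, so

$$y(t)=y(1-\rho t-\rho^2g). \tag{9}$$

### 5.1. The Example

We use constants $Z,A,W,R$ and an integer $H$. They are chosen in this order, each sufficiently large in terms of $\alpha,\tau$ and the preceding ones. Assume that

$$\kappa\ge H^2,\qquad L\ge1,\qquad n\ge\kappa L^3 .$$

In this section, $C$ and the constants in $O(\cdot)$ depend only on $\alpha,\tau,Z,A,W$. A term $o(1)$ tends to zero as $H\to\infty$ with $Z,A,W,R$ fixed, uniformly in all other quantities.

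Put $V=\sqrt{\kappa n/H}$ and $\eta=\sqrt n/V$, so that $V\ge H$ and $V\ge\sqrt n$. Choose an integer $\nu$ such that $m=H(2^\nu-1)$ lies in $[VL,3VL]$. Our assumptions imply

$$\eta=o(1),\qquad VL/n=o(1),\qquad L\log^4n/V=o(1). \tag{10}$$

Give node $i$ the *threshold* $b_i=V\exp(-iA/V)$. Arrange each residue class of nodes modulo $H$ as a complete binary search tree, ordered by thresholds. Leaves have height 0. Distinct nodes $k,l$ of height at least $r$ in one tree satisfy

$$|\log(b_k/b_l)|\ge H2^r/V. \tag{11}$$

The equation of node $i$ is

$$s_i-x_i=b_i-\lambda_i .$$

Here $\lambda_i=\lambda$ if $i$ is a root. If $i$ is a child of $k$, then

$$\lambda_i=\begin{cases}b_k+x_k=\lambda_k+s_k,& b_i>b_k,\\ b_k-s_k=\lambda_k-x_k,& b_i<b_k.\end{cases} \tag{12}$$

These equations define $M$ and $q$. If $v=Mu$, then $\delta_i=-V\bar u$ at a root, while $\delta_i=-u_k$ and $\delta_i=v_k$ in the two cases of (12). Summing the identities $2u_iv_i=u_i^2+v_i^2-\delta_i^2$ over the $H$ trees gives

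$$2\sum_{i\le m}u_iv_i\ge-HV^2\bar u^2=-\kappa n\bar u^2 .$$

By (8), $M$ is $P_*(\kappa)$.

We measure progress by the *time* $T=V\log(1/y)$ and put $\zeta_i=T-iA$. Then

$$(b_i-\lambda)/y=V(\exp(\zeta_i/V)-1). \tag{13}$$

Node $i$ is *near* if $|\zeta_i|\le R$, and *far* otherwise.

Informally, node $i$ turns from $x_i>s_i$ to $x_i<s_i$ at time $iA$. Before the turn, its error $d_i$ is negative and holds the iterates on the boundary of $\mathcal N$. After the turn, its error is positive and lifts $\omega_i$ above $\tau$, so that the next node can repeat the process.

### 5.2. Analysis of One Step

Call a point of $\mathcal N$ with equal drivers *regular* if all nodes satisfy

$$\omega_i\le W,\qquad\text{and}\qquad \omega_i\ge\tfrac13\ \text{ unless }-\tfrac34A<\zeta_i<\tfrac14A .$$

At a regular point, (10) gives $\mu=(1+o(1))y^2$. Consequently $y^2/C\le w_i\le Cy^2$, $p_i\ge y/C$ and $\frac13\le\rho\le\frac12$. At most one coordinate has $\omega_i<\tau$.

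Write $k\prec i$ if $k$ is a proper ancestor of $i$, and put $\Sigma_i=\sum_{k\prec i}y/p_k$. For a given $i$, let $k^+$ be the child of $k$ on the path to $i$, and put $E_k=|\lambda_{k^+}-\lambda_k|\in\{x_k,s_k\}$.

**Lemma 4.** At a regular point, $\Sigma_i\le C\log n$ for every node, and $\Sigma_i\le C$ if $|\zeta_i|\le V$. If $i$ is near, then $\Sigma_i=o(1)$ and $\sum_{k\prec i}E_k=o(y)$.

**Proof.** The first bound holds because the trees have depth $O(\log n)$.

Let $I_k$ be the closed interval around $b_k$ bounded by the nearest thresholds of proper ancestors of $k$. It is unbounded on a side with no such threshold. Let $\lambda_k^*$ be the projection of $\lambda$ onto $I_k$. By (12), $\lambda_{k^+}$ differs from $\max\{\lambda_k,b_k\}$, respectively $\min\{\lambda_k,b_k\}$, by $\min\{x_k,s_k\}\le2w_k/p_k$. Induction down the tree gives

$$|\lambda_k-\lambda_k^*|\le Cy\Sigma_k . \tag{14}$$

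Let $|\zeta_i|\le V$ and $k\prec i$. Since $b_i\in I_k$, the number $\lambda_k^*$ lies between $\lambda$ and $b_i$, so $\lambda_k^*\ge Vy/3$. Suppose that, for an integer $r\ge0$,

$$|\lambda_k^*-b_k|<\tfrac1{12}\,y\min\{H2^r,V\}. \tag{15}$$

Then $|\log(b_k/\lambda_k^*)|<H2^r/(2V)$. If $k$ has height at least $r$, then (11) shows that $\lambda_k^*$ is not an endpoint of $I_k$, so $\lambda_k^*=\lambda$. By (11) again, there is at most one such $k$. Hence at most $r+1$ ancestors of $i$ satisfy (15).

It follows that, with at most one exception, the ancestors have $|\lambda_k^*-b_k|\ge Hy/12$, and that over the unexceptional ones

$$\sum\frac{y}{|\lambda_k^*-b_k|}=O\Big(\frac1H+\frac{\log n}V\Big)=o(1).$$

Fix a constant $C_1$ with $y/p_k\le C_1$ for all nodes, and proceed down the path. As long as $\Sigma_k\le C_1+1$, (14) gives $p_k\ge|\lambda_k-b_k|\ge\frac12|\lambda_k^*-b_k|$ for unexceptional $k$. The partial sums therefore stay below $C_1+o(1)$, which proves the second bound.

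Finally, let $i$ be near. By (11) and $H>2R$, there is no exceptional ancestor, so $\Sigma_i=o(1)$. Moreover, $b_k$ does not lie between $\lambda$ and $b_i$. Thus $\lambda_k-b_k$ has the sign of $b_i-b_k$, and $E_k=\min\{x_k,s_k\}\le Cy^2/p_k$. □

Define

$$\beta_i=\big(1+\min\{|\lambda-b_i|/y,\ V\}\big)^{-1},\qquad \psi_i=(1+\Sigma_i)^4\beta_i^2 .$$

At a regular point, (10), (13) and Lemma 4 give

$$\psi_i\le C\beta_i,\qquad \psi_i\le C\big((1+|\zeta_i|)^{-2}+V^{-2}\log^4n\big),\qquad \sum_{i\le m}\psi_i\le C. \tag{16}$$

**Lemma 5.** At a regular point, let $(u,v)$ solve (2). Suppose that $a$ has a common value $a_0$ on the drivers, with $|a_0|\le y^2/V$, and that $|a_k|\le y^2\beta_k$ on the nodes. Then every node satisfies

$$\max\{|u_i|/x_i,\ |v_i|/s_i\}\le C\sqrt{\psi_i},$$

and every near node satisfies $\delta_i=-Va_0/(2y)+o(y)$.

**Proof.** At a root, $\delta$ equals $\delta_0:=-Va_0/(2y)$, and $|\delta_0|\le y$. By (3) and (12), $\delta_{k^+}=\pi_k\delta_k\pm a_k/p_k$, where

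$$\pi_k=1-E_k/p_k\in(0,1),\qquad \pi_kE_k=w_k/p_k .$$

With $\Pi_0=\prod_{l\prec i}\pi_l$ and $\Pi_k=\prod_{k\prec l\prec i}\pi_l$, we obtain

$$\delta_i=\Pi_0\delta_0+\sum_{k\prec i}\pm\Pi_k\,a_k/p_k . \tag{17}$$

For a near node, Lemma 4 shows that $\Pi_0=1-o(1)$ and that the sum is $o(y)$. This proves the second claim.

For any node $i$ and any $k\prec i$, we have $b_k\in I_{k^+}$. So (14) gives $|\lambda-\lambda_{k^+}|\le|\lambda-b_k|+Cy\Sigma_i$, and therefore

$$|\lambda-b_i|\le|\lambda-b_k|+Cy\Sigma_i+\sum_{k\prec l\prec i}E_l+p_i .$$

Hence $\beta_k/\beta_i\le1+C\Sigma_i+(\sum_lE_l+p_i)/y$. Also $\Pi_k\sum_lE_l\le\sum_l\pi_lE_l\le Cy\Sigma_i$. Since $p_i\ge y/C$, these bounds give

$$\Pi_k\beta_k\le C(1+\Sigma_i)\beta_i\,p_i/y .$$

The same bound holds for $\Pi_0$, because $|\lambda-b_i|\le\sum_{l\prec i}E_l+p_i$. Now (17) yields $|\delta_i|/p_i\le C(1+\Sigma_i)^2\beta_i$, and (3) proves the first claim. □

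From now on, the *length* of a step, or of an initial part of it, is $\ell=T(t)-T$. For a node with values $\zeta,\omega$ at the start of the step, put

$$P=\sqrt{\zeta^2+4\omega},\qquad F=\frac{\zeta\ell^3}{P^4}+\frac{\omega\ell^4}{P^6}.$$

Since $\omega\le P^2/4$,

$$-\Big(\frac{\ell}{|\zeta|}\Big)^3\le F\le\frac{3\zeta\ell^3}{4P^4}\le0\qquad\text{if }\zeta<0\text{ and }0\le\ell\le|\zeta|. \tag{18}$$

**Lemma 6.** On either arc from a regular point, the following hold for $0\le\ell\le3A$.

(a) The gap $\mu(t)$ is strictly decreasing.

(b) If $i$ is far at the start, then $\omega_i(t)$ differs from a convex combination of $\omega_i$ and 1 by $O(\ell(\psi_i+1/n))$.

(c) If $i$ is near at the start, then $\omega_i(t)=\omega_i\big(1+F+o(\ell^3)+O(\eta\ell)\big)$. On a predictor arc, the term $O(\eta\ell)$ is absent.

**Proof.** By (9), $\ell=(1+o(1))\rho Vt$. If $\omega_k\ge\tau$, then $|a_k|\le Cy^2$. Otherwise $|\zeta_k|<A$ and $|a_k|\le\sqrt n\,y^2$. So Lemma 5 applies to $a/(CV)$. It gives $|a'_k|\le CV^2y^2\psi_k$ on the nodes, so by (16) it also applies to $a'/(CV^2)$. Then (5) gives $|d_i(t)|\le C\ell^3\psi_i\mu$ on the nodes. On the drivers, $|d_i(t)|\le Ct^3\mu$.

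Summing, we get $e^Td(t)/n=O(\ell^3\mu/n)$. The same bounds on the coefficients in (5) show that the $t$-derivative of $e^Td(t)/n$ is $O(V\mu/n)=o(\mu)$. Since $e^Ta/n\le-\mu/2$, this proves (a).

Put $\tau'=\tau$ for a corrector and $\tau'=0$ for a predictor. Since at most one coordinate has $\omega_k<\tau$, and $t/\sqrt n=O(\ell/n)$, we have $\mu(t)=\mu(1-t+t\tau'+O(\ell/n))$. A far node has $w_i(t)=(1-t)w_i+t\tau'\mu+d_i(t)$. Dividing proves (b).

For a near node, (13) and Lemma 4 give $(s_i-x_i)/y=\zeta_i+o(1)$, and hence $p_i/y=P+o(1)$. Lemma 5 gives $\delta_i=(1+o(1))\rho Vy$ and $\delta_i'=o(V^2y)$. Also $|a_i|/w_i=O(\sqrt n)=o(V)$. So Lemma 1 applies with

$$\epsilon=o(1),\qquad \xi=(1+o(1))\ell/P,\qquad \chi=\zeta_i/P+o(1),$$

and gives $d_i(t)/w_i=F+o(\ell^3)$. The linear terms of $w_i(t)/w_i$ and $\mu(t)/\mu$ are $O(\sqrt n\,t)=O(\eta\ell)$. On a predictor arc both equal $-t$, and they cancel in the quotient up to $o(\ell^3)$. This proves (c). □

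### 5.3. Analysis of the Iterations

Consider a run in which the corrector steps are arbitrary admissible steps, and each predictor step is either the longest admissible step or an admissible step minimizing $\mu$.

**Lemma 7.** Put $\vartheta=\gamma/12$. Every step that starts at a time $T\le VL/4$ has the following properties.

(i) Its length is less than $2A$. It is also less than $(1-\vartheta)|\zeta_i|$ for each node with $\zeta_i\le-Z$ at the start.

(ii) All its points are regular, and along it $\omega_i\le2$ wherever $\zeta_i\le0$.

**Proof.** We use induction on the steps. Initially $\omega=e$. So the current step starts at a point satisfying (ii), and Lemma 6 applies to it and to all earlier steps.

*Length of the step.* Take the node $j$ with $-A-Z<\zeta_j\le-Z$. It is near and has $\omega_j\le2$. At $\ell=(1-\vartheta)|\zeta_j|$, its value of $F$ differs from $-(1-\vartheta)^3$ by at most an absolute multiple of $Z^{-2}$. For large $Z$, Lemma 6(c) gives $\omega_j(t)\le8\vartheta+o(1)<\gamma$ there. This point is outside $\mathcal N$, which proves (i). By Lemma 6(a), the two predictor rules coincide.

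*Far steps.* Fix a node $i$. By (10) and (16), the errors in Lemma 6(b) over all steps so far sum to at most $C/R+o(1)$. We choose $R$ so that this is below $0.01$. Thus $|\omega_i-1|\le0.01$ until the first step at whose start $i$ is near. After the last such step, $\min\{\omega_i,1\}$ can fall, and $\max\{\omega_i,1\}$ can rise, by at most $0.01$.

*Near steps.* The steps at whose start $i$ is near have total length at most $2R+2A$. Along each of them $\omega_i(t)/\omega_i\ge\gamma/W$, so Lemma 6(c) can be written as $\omega_i(t)=\omega_i(1+F)\exp(o(\ell))$. At every point of these steps, therefore,

$$\omega_i=(1+o(1))\,\omega^{\rm in}\prod(1+F),\qquad 0.99\le\omega^{\rm in}\le1.01. \tag{19}$$

The product runs over the near steps so far, the last one being taken up to the point in question.

*Upper bounds.* By (18) and (19), $\omega_i\le2$ while $\zeta_i\le0$. In general, $P^2\ge\zeta^2+4\gamma$ and $\ell<2A$ give $F\le C'\ell(1+|\zeta|)^{-2}$, where $C'$ depends only on $A$ and $\gamma$. Comparison with an integral bounds the product in (19) by a constant $W_1(A,\gamma)\ge1$. Any $W\ge2W_1+1$ therefore gives $\omega_i\le W$.

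*Lower bound for $\zeta_i\le-\frac34A$.* Put a step in group $k\ge1$ if it starts with $-kA-Z<\zeta_i\le-(k-1)A-Z$. By (i), applied to node $i-k+1$, such a step ends with $\zeta_i<-(k-1)A$. Since $\ell/|\zeta|\le\log(|\zeta|/|\zeta+\ell|)$, the steps up to the point in question satisfy

$$\sum\Big(\frac\ell{|\zeta|}\Big)^3\le\log^3\frac{4(1+Z/A)}3+\sum_{k\ge2}\log^3\frac{k+Z/A}{k-1}.$$

As $Z/A\to0$, the right side tends to a limit below $\log^3\frac43+\log^32+\sum_{k\ge2}k^{-3}<0.57$. For large $A$, (18) therefore shows that the product in (19) is at least $0.4$. So $\omega_i\ge\frac13$.

*Lower bound for $\zeta_i\ge\frac14A$.* We first show that no earlier predictor step both starts and ends with $\zeta_i\in[1,A/4)$. On such an arc $F\ge\ell^3/C$, so Lemma 6(c) gives $\omega_i(t)\ge\omega_i\ge\gamma$ for all $\ell\le3A$. At the regular endpoint, all other coordinates have $\omega_j>\tau$. The step could therefore be extended, a contradiction.

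Hence at most two endpoints of steps have $\zeta_i\in[1,A/4)$. Put $B=(A/4)^{1/3}$. One of the intervals $[B^k,B^{k+1})$, $k=0,1,2$, contains no endpoint. So a single step starts at some $\zeta<B^k$ and reaches $B^{k+1}$. By (i), $\zeta>-Z$. We claim that $\omega(1+F)\ge2$ on the part of this step where $\zeta_i\ge B^{k+1}$.

If $\omega>2$ at its start, then $\zeta>0$ by (ii), so $F\ge0$ and the claim holds. If $\omega\le2$, then $P\le(Z+3)B^k$. With $\xi=\ell/P$ and $\chi=\zeta/P$, we have

$$\xi\ge\frac{B-1}{Z+3},\qquad \chi\ge-\frac Z{\sqrt{Z^2+4\gamma}},\qquad F=\xi^3\Big(\chi+\tfrac14(1-\chi^2)\xi\Big).$$

Either $\chi\ge\frac12$, or $1-\chi^2$ is bounded below in terms of $Z$ and $\gamma$. For large $A$, both cases give $F\ge\xi^3/2\ge2/\gamma$, and the claim follows.

All later near steps have $F\ge0$. By (19) and the estimate for far steps, $\omega_i\ge0.99$ from then on. This completes the proof of (ii). □

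**Theorem 2.** There are $\kappa_0,c>0$, depending only on $\alpha$ and $\tau$, with the following property. For all $\kappa\ge\kappa_0$, $L\ge1$ and $n\ge\kappa L^3$, there is a $P_*(\kappa)$-LCP of dimension $n$ on which Algorithm 1, started at the central point with $\mu_0=1$, needs at least

$$c\,\kappa^{3/4}\sqrt n\,L$$

iterations to reach $\mu\le\exp(-L)$. This remains true with arbitrary admissible corrector steps, and also if the predictor takes the longest admissible step.

**Proof.** Take $\kappa_0=H^2$. While $T\le VL/4$, we have $\mu\ge(1-m/n)\exp(-L/2)>\exp(-L)$. A successful run therefore passes the time $iA$ for every $i\le VL/(4A)$. Fix such a node $i$. We may assume that $2Z/\vartheta^2\le A/2$.

Applying Lemma 7(i) twice shows that the first predictor endpoint with $\zeta_i>-2Z/\vartheta^2$ has $\zeta_i\le-2Z$. Consider any iteration that starts with

$$-2Z/\vartheta^2<\zeta_i\le-\tfrac32Z. \tag{20}$$

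By regularity, all coordinates other than $i$ have $\omega_j>\tau$ at its start. The preceding predictor step could not be extended, so $\omega_i=\gamma$.

Let $\ell_1,\ell_2$ be the lengths of the two steps of this iteration, and let $\bar\omega_i$ be the value between them. By (18), Lemma 6(c) and Lemma 7(i),

$$\gamma\le\bar\omega_i\le\gamma\big(1-\ell_1^3/C+C\eta\ell_1\big).$$

Hence $\ell_1=O(\sqrt\eta)$ and $\bar\omega_i\le\gamma(1+O(\eta^{3/2}))$. In particular, the predictor starts with $\zeta_i\le-Z$. The same results now give

$$\gamma\le\bar\omega_i\big(1-\ell_2^3/C\big),$$

so $\ell_2=O(\sqrt\eta)$.

Moving $\zeta_i$ from $-2Z$ to $-\frac32Z$ thus takes $\Omega(\eta^{-1/2})$ iterations satisfying (20). These iterations are distinct for distinct nodes. Their total number is

$$\Omega(VL\eta^{-1/2})=\Omega\big((\kappa/H)^{3/4}\sqrt n\,L\big),$$

and $H$ depends only on $\alpha$ and $\tau$. □

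**Corollary 1.** For fixed $\alpha,\tau$ and for $\kappa\ge\kappa_0$, $L\ge1$ and $n\ge\kappa L^3$, the worst-case number of iterations of Algorithm 1 is $\Theta(\kappa^{3/4}\sqrt nL)$.

## 6. A Lower Bound for Arbitrary Step Lengths

Theorem 2 uses a large dimension and a predictor that goes as far as it can. Neither is needed for the exponent $3/4$. The node block of the next example is Murty's matrix [10], whose transpose is a test matrix in [5]. Here the steps are limited by the positive errors after each turn.

**Theorem 3.** There is an absolute constant $c_1$ with the following property. For every $\kappa$ sufficiently large in terms of $\alpha,\tau$, there is a $P_*(\kappa)$-LCP of dimension $n\le5\log_2\kappa$ on which every sequence of admissible corrector and predictor steps, taken in any order from the central point with $\mu_0=1$, needs at least $\kappa^{3/4}/(\log\kappa)^{c_1}$ steps to reach $\mu\le\frac12$.

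**Proof.** In this proof, put

$$n=10m,\qquad Z=n^3,\qquad A=n^k,\qquad V=2^mA,$$

where $k$ is a large absolute constant and $m$ is the largest integer with $V\le\sqrt\kappa$. For large $\kappa$, we have $V\ge\sqrt\kappa/4$. The notation $\tilde O$ hides a fixed power of $n$ that does not depend on $k$.

With $z_j=s_j-x_j$, the node equations are

$$z_1=\lambda-V/2,\qquad z_{j+1}=p_j-V2^{-j-1}\quad(1\le j<m).$$

If $v=Mu$, then $\delta_1=V\bar u$ and $\delta_{j+1}=u_j+v_j$. The identities $4u_jv_j=(u_j+v_j)^2-\delta_j^2$ telescope to give $4\sum_{j\le m}u_jv_j\ge-V^2\bar u^2$. By (8), $M$ is $P_*(\kappa)$.

Since $\mu\ge0.9y^2$, the run must bring $y$ below $\frac34$. Until it does, each step starts with $\frac12<\mu\le1$, $\frac14\le\rho\le\frac12$, $w_j\ge\gamma/2$ and $|a_j|\le n$. Along all steps, $w_j\le n$.

Define $z_1^*=\lambda-V/2$ and $z_{j+1}^*=|z_j^*|-V2^{-j-1}$. Then $|z_j^*|$ is the distance from $\lambda$ to the nearest odd multiple of $V2^{-j}$. Since $0\le p_j-|z_j|\le2\sqrt{w_j}$, we have $|z_j-z_j^*|\le n^2$ along the run.

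Fix one of the $\Omega(V/A)$ odd multiples $b$ of $A$ in $[\frac34V+A,\,V-A]$, and put $\zeta=b-\lambda$, which increases along the run. For $|\zeta|\le A/4$ and $j<m$, the number $z_j$ has a fixed sign and $|z_j|\ge A/2$. In this range $z_m^*=\sigma\zeta$, where $\sigma=-\prod_{j<m}\operatorname{sign}z_j$.

*No step covers the whole interval $-Z\le\zeta\le Z$.* On such a step, one of $x_m,s_m$, say $f$, would satisfy $|f-\zeta^+|\le2n^2$ on this interval. As a function of $\theta$, $f$ is a combination of $1,\sin\theta,\cos\theta$. Therefore

$$f(\theta+3h)=f(\theta)+(1+2\cos h)\big(f(\theta+2h)-f(\theta+h)\big).$$

So extending an interval by half its length multiplies $\max|f|$ by at most 7. By (9), $d\zeta/d\theta$ lies between two positive absolute multiples of $V$. A bounded number of extensions thus leads from $\zeta\in[-Z,0]$ to $\zeta=Z$. This gives $Z=O(n^2)$, a contradiction.

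*Steps starting with $|\zeta|\le3Z^4$.* For $j<m$, (3) gives

$$\delta_{j+1}=(z_j/p_j)\delta_j+2a_j/p_j,\qquad 1-(z_j/p_j)^2=\tilde O(A^{-2}).$$

Hence $\delta_j=O(V)$ and $\delta_m=\sigma\rho Vy(1+\tilde O(1/A))$. For $j<m$, (3) bounds $|u_j|/x_j$ and $|v_j|/s_j$ by $\tilde O(V/A)$. The same recurrence for the second direction starts from $\delta_1'=O(V)$ and gives $\delta_j'=\tilde O(V^2/A)$ for all $j\le m$. So $|u_j'|/x_j$ and $|v_j'|/s_j$ are $\tilde O(V^2/A^2)$ for $j<m$.

Put $\ell=\rho Vyt$. By (9), $\zeta$ increases by at most $\frac32\ell$. For $\ell\le Z^4$, the coordinates other than $m$ contribute $\tilde O(\ell^3/A)$ to $e^Td(t)$, and Lemma 1 applies to node $m$ with $\epsilon=\tilde O(1/A)$. Admissibility requires $e^Td(t)\le-te^Ta\le nt$. Therefore

$$w_m|\xi|^3\Big(\frac{\sigma z_m}{p_m}+\frac{w_m|\xi|}{p_m^2}\Big)\le nt+\tilde O(\ell^3/A),\qquad |\xi|\ge\frac{\ell}{2p_m}.$$

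Here $p_m\le4Z^4$. So, if $k$ is large enough, every admissible $\ell\le Z^4$ for which the bracket is at least $\frac12$ satisfies $\ell=\tilde O(V^{-1/2})$.

If the step starts with $|\zeta|\le Z$, then $p_m\le2Z$, and the bracket exceeds $\frac12$ at $\ell=Z^4$. Such a step therefore has $\ell<Z^4$. If the step starts with $Z\le\zeta\le3Z^4$, then $\sigma z_m/p_m\ge\frac12$. Since initial parts of admissible steps are admissible, such a step has $\ell=\tilde O(V^{-1/2})$.

*Counting.* The first step that ends with $\zeta>Z$ must start with $|\zeta|\le Z$, so it ends with $\zeta\le2Z^4$. Reaching $3Z^4$ then takes at least $\sqrt V/n^{O(1)}$ steps. Summing over $b$ gives $V^{3/2}/n^{O(1)}$ steps, as required. □

## 7. Conclusions

We showed that the exponent of the handicap for the corrector-predictor arc-search algorithm is $3/4$. With the step rules of Algorithm 1, the bound of Kheirfam and Chitsaz improves to $O((1+\kappa)^{3/4}\sqrt nL)$. For large $\kappa$, $L\ge1$ and $n\ge\kappa L^3$, this is exact up to a constant depending on the neighborhood. No other admissible step rule lowers the exponent, even at the price of a polynomial factor in $n$. A better dependence on $\kappa$ therefore requires different search directions or weaker conditions on the arcs. Our results do not determine the exact dependence on $n$ and $L$ when $\kappa$ is bounded or when $n<\kappa L^3$.
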